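```latex
\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\renewcommand\thesection{\Roman{section}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{conj}{Conjecture}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Proof}{\noindent\textbf{Proof}. }

\title{\textbf{On the line, the nearest-neighbor rule is admissible\\
for four Gaussian classes but not for five}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study rules for predicting which of $K$ equally likely Gaussian
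distributions on $\R$ produced a new point. The distributions have a known
common variance and unknown means, and we are shown $n\ge1$ points from each.
The natural rule picks the closest sample mean; for $n=1$ it is the
nearest-neighbor rule. We prove that, for every $n$, this rule is admissible
for the probability of correct prediction if and only if $K\le4$. With five or
more classes, there is a single rule that is strictly more accurate whenever
the means are not all equal. Stein's phenomenon thus occurs in one-dimensional
classification, and it begins at five unknown means rather than three.
\end{abstract}

\section{Introduction}

The starting point of this work is the smallest change-point problem, posed by
Bleakley \cite{B}. We see one point from each of two distributions on $\R$ and
must say which of them produced a third point, both being equally likely.
Bleakley proved that the nearest-neighbor rule beats a coin flip for two
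distinct Gaussians with the same variance. He conjectured that it is also
optimal there, and asked whether the geometry of the line is the reason.

Two separate comparisons are involved: (1) with chance, and (2) with all other
rules. Bleakley and Ramdas \cite{BR} showed that the nearest-neighbor rule can
lose to chance for non-Gaussian distributions, and constructed rules that never
do. Here we address (2) in the Gaussian model, for any number of classes and
any common sample size. No rule is best at all values of the means, since a
rule that happens to guess them achieves the Bayes accuracy. The relevant
notion is \emph{admissibility}: is there another rule that is never less
accurate, and sometimes more? We find that there is none for two, three or four
classes, and that there is one from five classes on. So the geometry of the
line does not by itself make the rule optimal.

The closest earlier result points the other way. Ellison \cite{El} proved that
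the minimum distance rule for Gaussian populations is admissible for any number
of classes; see also Das Gupta \cite{DG} for two classes. There, the class of
the new point is part of the parameter, so a competitor must do at least as
well on each class separately. As in \cite{B,BR}, we use the overall
probability of being correct, in which a loss on one class can be repaid on
another. Ellison's theorem neither implies nor contradicts ours.

Our general framework is classical. Stein's phenomenon \cite{S56} concerns the
estimation of three or more means, and Portnoy and Stein \cite{PS} found an
instance of it in testing. The use of nearly Bayes priors is due to Blyth
\cite{Bl} and Stein \cite{S55}, and the link between admissibility and
recurrence to Brown \cite{Br} and Eaton \cite{Ea}. What is specific to
classification is the motion whose recurrence matters. In it, the means can
only move two at a time, and essentially only when those two are close.

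\section{The main theorem}

Let $\mu\in\R^K$ be unknown, with $K\ge2$, and take the common variance to be
$1$. We observe $n$ points from each $\mathcal N(\mu_i,1)$, with sample mean
$x_i$, and a point $y$ from a uniformly chosen class, all independently. Rules
may be randomized, and $\Acc(C,\mu)$ is the probability that the rule $C$ finds
the class of $y$. Let
\[
C^{dist}(y):=\operatorname*{arg\,min}_{i}|y-x_i| .
\]

\begin{theo}\label{main}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] If $K\le4$, any rule $C$ with $\Acc(C,\mu)\ge\Acc(C^{dist},\mu)$ for
all $\mu$ equals $C^{dist}$ almost everywhere.
\item[(ii)] If $K\ge5$, there are a rule $C^*$ and a constant $c>0$ such that,
for all $\mu$,
\[
\Acc(C^*,\mu)-\Acc(C^{dist},\mu)\ \ge\
c\,e^{-2\|\mu\|_1}\sum_{i<j}\min\{(\mu_i-\mu_j)^2,1\}\,e^{-(\mu_i-\mu_j)^2/8}.
\]
\end{enumerate}
\end{theo}

\begin{rem}
The improvement in (ii) is strict unless all the means coincide, in which case
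every rule has accuracy $1/K$. We obtain $C^*$ from a minimax argument rather
than a formula, and we do not claim that the gain is large. If $n\ge2$, then
$C^*$ can be made deterministic by using the within-class residuals as its
random seed.
\end{rem}

\begin{rem}\label{picture}
Here is an informal reason for the number five. A prior for which $C^{dist}$ is
nearly Bayes must be nearly unchanged when two close means slide together along
the line. Think of such a pair as a courier, and of the other $K-2$ means as
parcels that can be displaced only when the courier meets them. The courier is
recurrent, so the mass of the prior is forced out to infinity only if the
parcels are transient. This happens when $K-2\ge3$.
\end{rem}

We now set up the notation for both proofs. By sufficiency, we can work with
rules based on $(x,y)$. Write $\phi_v$ for the $\mathcal N(0,v)$ density, and
for its product over coordinates if the argument is a vector. For a finite
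measure $\pi$ on $\R^K$, let
\[
p_i=\phi_1(y-\mu_i)\,\phi_{1/n}(x-\mu),\qquad F_i(x,y)=\int p_i\,d\pi(\mu),
\]
and let $F_{dist}$ be the $F_i$ selected by $C^{dist}$. The \emph{regret} is
\begin{equation}\label{regret}
\Reg(\pi):=\int\big(\max_iF_i-F_{dist}\big)\,dx\,dy
=K\max_C\int\big(\Acc(C,\mu)-\Acc(C^{dist},\mu)\big)\,d\pi .
\end{equation}
It is convex in $\pi$ and unchanged by relabeling the classes. We call $\pi$
\emph{symmetric} if it is invariant under all relabelings.

Put $N=2n+1$, $t=1/(2N)$ and $\kappa_0=n/(4N)$. To compare classes 1 and 2 we
use the coordinates
\[
r=x_2-x_1,\quad w=\frac{x_1+x_2}2,\quad v=y-w,\qquad
\delta=\mu_2-\mu_1,\quad m=\frac{\mu_1+\mu_2}2,
\]
together with $x'=(x_3,\dots,x_K)$ and $\mu'=(\mu_3,\dots,\mu_K)$. Under either
class, $r$, $v$ and $w+v/N$ are independent. Hence $p_2$ (upper signs) and
$p_1$ (lower signs) are given by
\begin{equation}\label{factor}
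\phi_{2/n}(r-\delta)\;\phi_{N/(2n)}(v\mp\delta/2)\;
\phi_{1/N}(w+v/N-m\mp t\delta)\;\phi_{1/n}(x'-\mu').
\end{equation}
At $v=0$ the second factor is a constant times $e^{-\kappa_0\delta^2}$. If
$\pi$ is symmetric, pairing $\delta$ with $-\delta$ gives
\begin{equation}\label{diff}
F_2-F_1=\int_{\delta>0}(1-e^{-nr\delta})(p_2-p_1)\,d\pi .
\end{equation}
In estimates, $c$ and $C$ are positive constants that may change from line to
line. They depend only on $n$, $K$, the exponents fixed along the way, and any
subscripts.

\section{The Gaussian setting with at most four classes}

We first bound the regret by a Dirichlet form, in the spirit of \cite{Ea}. Let
$\mu^\pm=\mu\pm t\delta\,(1,1,0,\dots,0)$.

\begin{lem}\label{dirichlet}
If $f:\R^K\to[0,1]$ is measurable, symmetric and of bounded support, then
\begin{equation}\label{energy}
\Reg(f^2d\mu)\le C\int e^{-\kappa_0\delta^2}\big(f(\mu^+)-f(\mu^-)\big)^2d\mu .
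\end{equation}
\end{lem}

\Proof The integrand in Eq.~\ref{regret} is at most the sum of $(F_j-F_i)_+$
over all $(i,j)$ with $|y-x_i|<|y-x_j|$. By symmetry, it is enough to bound
$\int(\sign(rv)(F_1-F_2))_+$. Insert Eqs.~\ref{factor} and~\ref{diff}, shift
$m$ by $\pm t\delta$ in the two terms, move the positive part inside the
integral over $\mu$, and integrate out $r,w,x'$. Since
$\int|1-e^{-nr\delta}|\phi_{2/n}(r-\delta)\,dr\le C\min(\delta,1)$, we obtain
the bound
\[
C\int_{\delta>0}\min(\delta,1)\int\Big(\sign(v)\big[f_+^2\,\phi(v+\delta/2)
-f_-^2\,\phi(v-\delta/2)\big]\Big)_+dv\,d\mu,
\]
where $f_\pm=f(\mu^\pm)$ and $\phi=\phi_{N/(2n)}$. Suppose that $f_+>f_-$; the
other case is its mirror image. The inner integrand vanishes unless
$0<v<N\log(f_+/f_-)/(n\delta)$, and there it is at most
$(f_+^2-f_-^2)\phi(v+\delta/2)$. So the integrand in $\mu$ is at most
\[
Ce^{-\kappa_0\delta^2}(f_+^2-f_-^2)\min\{1,\log(f_+/f_-)\}
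\le Ce^{-\kappa_0\delta^2}(f_+-f_-)^2.\qquad\square
\]

\noindent\textbf{Proof of Theorem~\ref{main}(i)}. For large $R$, set
$b=(21\log R/\kappa_0)^{1/2}$ and
\[
g(u)=\min\{1,(2-\log u/\log R)_+\},\qquad \chi(u)=\min\{1,(2-u/R^5)_+\}.
\]
If $K\le3$, take $f=g(\|\mu\|_\infty)$. If $K=4$, remove the two closest
coordinates of $\mu$ (ties form a null set), call the remaining two $\mu_k$
and $\mu_l$, and take
\[
f(\mu)=\begin{cases}
g(\max\{|\mu_k|,|\mu_l|\})\,\chi(\|\mu\|_\infty)&\text{if }|\mu_k-\mu_l|>b,\\
g(\|\mu\|_\infty)&\text{otherwise.}
\end{cases}
\]
In both cases $f$ is symmetric, equals $1$ if $\|\mu\|_\infty\le R$, and
vanishes if $\|\mu\|_\infty\ge2R^5$.

We show that the integral in Eq.~\ref{energy} tends to $0$. The region
$|\delta|>b$ contributes at most $2e^{-\kappa_0b^2}\int f^2=O(1/R)$, so assume
that $|\delta|\le b$. We have
\begin{equation}\label{gdiff}
|g(\|\mu^+\|_\infty)-g(\|\mu^-\|_\infty)|\le
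\frac{C|\delta|}{\|\mu\|_\infty\log R}\,\one\{R/2\le\|\mu\|_\infty\le2R^2\}.
\end{equation}
If $K\le3$, then $(m,\mu')$ has at most two coordinates, and the integral is
$O(1/\log R)$. If $K=4$, put $u=\max\{|\mu_3|,|\mu_4|\}$ and consider three
regions.
\begin{itemize}
\item $|\mu_3-\mu_4|>4b$. At $\mu^\pm$ the closest pair is $\{1,2\}$, except
possibly when $m$ is within $2|\delta|$ of $\mu_3$ or $\mu_4$. In that case the
two remaining coordinates are obtained from $\mu_3,\mu_4$ by moving one of them
by at most $2|\delta|$. So the first formula for $f$ always applies. The factor
$g$ changes only for $m$ in a set of length $O(|\delta|)$ and for
$R/2\le u\le2R^2$, and then by $O(|\delta|/(u\log R))$. This contributes
$O(1/\log R)$. The factor $\chi$ changes by at most $|\delta|R^{-5}$, and
matters only if $u\le2R^2$ and $|m|\le3R^5$. This contributes $O(1/R)$.
\item $|\mu_3-\mu_4|\le4b$ and $|m-\mu_3|>10b$. If $|\mu_3-\mu_4|>b$, only the
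factor $\chi$ changes, which again contributes $O(1/R)$. Otherwise the second
formula applies at both $\mu^\pm$, and Eq.~\ref{gdiff} gives
$O(b/\log R)=O((\log R)^{-1/2})$.
\item $|\mu_3-\mu_4|\le4b$ and $|m-\mu_3|\le10b$. Here
$f(\mu^\pm)=g(|m|+O(b))$, and the contribution is $O(b^4/R)$.
\end{itemize}
Thus $\Reg(f^2d\mu)\to0$.

Now let $C$ be at least as accurate as $C^{dist}$ for all $\mu$, and let
$C_i(x,y)$ be the probability that it predicts $i$. Then
$\int\sum_iC_i(F_i-F_{dist})\ge0$, and so
\[
\int\sum_iC_i\,(F_{dist}-F_i)_+\le\int\sum_iC_i\,(F_i-F_{dist})_+
\le\Reg(f^2d\mu)\longrightarrow0 .
\]
As $R\to\infty$ we have $F_i\to\phi_{1+1/n}(y-x_i)$ pointwise. By Fatou's
lemma, $C_i=0$ almost everywhere on the set where $x_i$ is not closest to $y$.
$\square$

\begin{rem}
Part (i) remains true if the common variance is unknown, because the comparison
at variance $1$ already forces $C=C^{dist}$. With $K=2$ and $n=1$, this is the
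Gaussian optimality conjectured in \cite{B}, read as admissibility.
\end{rem}

\section{The Gaussian setting with five or more classes}

We now need a lower bound on the regret of every prior. Until the last step,
$\pi$ is symmetric and finitely supported, and $\Reg=\Reg(\pi)$. No constant
depends on $\pi$. The plan follows Remark~\ref{picture}. Small regret makes
$F_2-F_1$ small when $y$ is midway between $x_1$ and $x_2$. This forces the
mass of $\pi$ to spread when two means move together, and also when three do.
It then spreads over arbitrarily large boxes in $\R^{K-2}$, which a finite
measure cannot afford.

The values of a few exponents matter. For $\eta>0$, completing the square gives
\begin{equation}\label{square}
e^{-\eta r^2-\kappa_0\delta^2}\phi_{2/n}(r-\delta)
=\sqrt q\,e^{-\kappa\delta^2}\phi_{2q/n}(r-q\delta),\qquad
q=\frac1{1+4\eta/n},\quad\kappa=\kappa_0+q\eta .
\end{equation}
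Define
\[
\eta_1=\frac1{32n+24},\qquad\kappa_1=\frac n{8n+2},\qquad
\nu=\frac1n+\frac1N,\qquad\lambda=\frac{n(6n-1)}{16}.
\]
If $\eta=\eta_1$, then $\kappa=\kappa_1<1/8$. Also, $8\nu(\lambda-\eta_1)$
equals $22/7$ for $n=1$. It exceeds $4$ for $n\ge2$, since then $\nu>1/n$ and
$\lambda-\eta_1>n/2$. We fix $\eta>\eta_1$ so close to $\eta_1$ that
\begin{equation}\label{choice}
\kappa_1<\kappa<1/8,\qquad 8\nu(\lambda-\eta)>3,
\end{equation}
and that the two quadratic forms in the proof of Lemma~\ref{tight} remain
positive definite.

Call a positive function $U(w,x')$ \emph{tame} if it is bounded and $\log U$ is
$2$-Lipschitz for the $\ell^1$ norm. We measure the mass of $\pi$ by
\[
\cE(U)=\int\min(\delta^2,1)\,e^{-\kappa\delta^2}\,U(m,\mu')\,d\pi .
\]
Let $B\ge2$ be a number to be chosen at the end. Constants depend on $B$ only
when a subscript says so. A \emph{box of scale} $L\ge1$ is a list of intervals
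$I_3,\dots,I_K\subset[0,(2K+1)BL]$ whose lengths and mutual distances are all
at least $L$. Given a box, let
\[
W(x')=\exp\Big(-\sum_{k\ge3}\dist(x_k,I_k)\Big),\qquad
s(w,x')=\min_{k\ge3}|x_k-w|,
\]
and put $E_\ell=\cE(We^{-s/\ell})$ for $\ell\ge1$, and $E=E_1$.

\subsection{What the regret controls}

Let $D(x)=(F_2-F_1)(x,w)$, and set
\[
V_k=\{x:|x_k-w|\ge|r|/2+2\},\qquad V=V_3\cap\dots\cap V_K .
\]
On $V$, the midpoint $w$ is a decision boundary between classes 1 and 2. Define
\[
M(x)=\int_{\delta>0}|1-e^{-nr\delta}|\,\phi_{2/n}(r-\delta)\min(\delta,1)\,
e^{-\kappa_0\delta^2+\delta}\sum_\pm e^{-(w-m\pm t\delta)^2}
\phi_{1/n}(x'-\mu')\,d\pi .
\]
The function $D$ is entire, and
\begin{align}
\sup_{|v|\le1}|\partial_v(F_2-F_1)(x,w+v)|&\le CM(x),\label{slope}\\
|D(r,w+i\tilde w,x'+i\tilde x)|&\le
C(1+|\tilde w|)\,e^{(N\tilde w^2+n|\tilde x|^2)/2}M(x).\label{growth}
\end{align}
To see this, use Eqs.~\ref{factor} and~\ref{diff}. For $\delta>1$, bound the
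terms $p_1$ and $p_2$ separately. For $\delta\le1$, apply the mean value theorem
in $\delta$ to the product of the two middle factors in Eq.~\ref{factor}.
Polynomial factors and bounded shifts are absorbed because $N/2>1$. Finally,
Eq.~\ref{square} with $\eta'$ in place of $\eta$ gives
\begin{equation}\label{mass}
\int e^{-\eta'r^2}UM\,dx\le C_{\eta'}\,\cE(U)
\qquad\text{for tame $U$ and $\eta'>\eta$,}
\end{equation}
where the strict inequality absorbs the factors $e^{C\delta}$.

\begin{lem}\label{visible}
For every measurable $g$, we have
$\int_V|gD|\,dx\le C\big(\Reg\int g^2M\,dx\big)^{1/2}$.
\end{lem}

\Proof Let $\varrho(x)=\int(\max_iF_i-F_{dist})\,dy$, and take $x\in V$ with
$r\ne0$. The rule $C^{dist}$ predicts 1 on one of the intervals $(w-1,w)$ and
$(w,w+1)$, and 2 on the other. On one side it therefore predicts the class with
the smaller value of $F_i(x,w)$. By Eq.~\ref{slope},
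$\varrho\ge h|D|-Ch^2M$ for $0\le h\le1$. Since $|D|\le CM$, we can take
$h=|D|/(2CM)$, which gives $D^2\le C\varrho M$. Now apply the Cauchy--Schwarz
inequality. $\square$

\medskip
When a third point lies between $x_1$ and $x_2$, the regret says nothing
directly about $D$. We reach these configurations by analytic continuation,
using the standard device of a damping factor in Cauchy's formula.

\begin{lem}\label{continue}
Fix $0<\nu_3<\nu$, and let $\nu_k=1/(2n)$ for $k\ge4$. For $3\le k\le K$,
$\Lambda\ge1$, tame $U$ and each fixed $r$,
\[
\int_{V_3\cap\dots\cap V_{k-1}}U|D|\le Ce^{\Lambda(|r|/2+3)}
\Big(\int_{V_3\cap\dots\cap V_k}U|D|+e^{-\nu_k\Lambda^2/2}\int UM\Big).
\]
The integrals are over $(w,x')$, and the first is unrestricted if $k=3$.
\end{lem}

\Proof If $k=3$, consider the lines on which $(w,x_3)$ moves in the direction
$(-n,N)/(N+n)$. If $k\ge4$, consider those on which only $x_k$ moves. The
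conditions $V_3,\dots,V_{k-1}$ do not change along these lines. Parametrize a
line by $\xi=x_k-w$. Since $nN/(N+n)=1/\nu$, Eq.~\ref{growth} gives
\[
|D(\xi+i\xi')|\le Ce^{\xi'^2/(2\nu_k)-\eps\xi'^2}M(\xi)
\]
for some fixed $\eps>0$.

Put $b=|r|/2+3$. The function $\omega(z)=\sqrt{b^2-z^2}$ is analytic off the
real half-lines $|z|\ge b$, and
$\operatorname{Re}\omega(z)\ge|\operatorname{Im}z|$. For $|\xi_0|<b-1$, apply
Cauchy's formula to $D(z)\exp(-\Lambda\omega(z)-\eps(z-\xi_0)^2)$ on the strip
$|\operatorname{Im}z|<\nu_k\Lambda$ with these half-lines removed. The boundary
is at distance at least $\min(1,\nu_k)$ from $\xi_0$, so
\[
|D(\xi_0)|\le Ce^{\Lambda b}\int e^{-\eps(\xi-\xi_0)^2}
\Big(\one_{\{|\xi|\ge b\}}|D(\xi)|+e^{-\nu_k\Lambda^2/2}M(\xi)\Big)d\xi .
\]
Multiply by $U(\xi_0)$, integrate over $|\xi_0|<b-1$ using tameness, and then
integrate over the lines. The points with $|\xi_0|\ge b-1$ already belong to
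$V_k$. $\square$

\medskip
We draw a rough consequence and a precise one.

\begin{lem}\label{holder}
The following hold for all $0<\eps\le1$, with constants independent of $\eps$.
\begin{enumerate}
\item[(a)] For each $\eta'>\eta$ there is a $p$ such that, for all tame $U$,
\[
\int e^{-\eta'r^2}U|D|\,dx\le\eps\,\cE(U)+C\eps^{-p}\|U\|_\infty\Reg .
\]
\item[(b)] There are $\lambda'<\lambda$, $\beta\in(1,2)$ and $p$ such that, for
every box of scale $L$,
\[
\int e^{-\lambda'r^2-|x_3-w|}\,W|D|\,dx\le
\eps E+C\big(\eps^{-\beta}+\eps^{-p}e^{-L}\big)\Reg .
\]
\end{enumerate}
\end{lem}

\Proof (a) For $h\ge1$ and $2\le k\le K$, let $J_k$ be the integral restricted
to $\{|r|\le h\}\cap V_3\cap\dots\cap V_k$. We claim that for some $p_k$ and
all $\eps\le1$,
\[
J_k\le\eps\,\cE(U)+C(e^{h^2}/\eps)^{p_k}\|U\|_\infty\Reg .
\]
For $k=K$ this follows from Lemma~\ref{visible} and Eq.~\ref{mass}. To pass
from $k$ to $k-1$, use Lemma~\ref{continue} with
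$\Lambda=C'(h+\sqrt{\log(1/\eps)})$. For large $C'$, the term containing $M$
contributes at most $\eps\cE(U)/2$, and the factor in front of $J_k$ is at most
a fixed power of $e^{h^2}/\eps$. Apply the claim for $k$ with $\eps$ divided by
twice this factor. This proves the claim.

By Eqs.~\ref{growth} and~\ref{mass}, the region $|r|>h$ contributes at most
$Ce^{-(\eta'-\eta)h^2/2}\cE(U)$. Taking $h^2=C\log(e/\eps)$ proves (a).

(b) By Eq.~\ref{choice}, we can choose $\lambda'<\lambda$, $\eta'>\eta$,
$\nu_3<\nu$ and $\theta$ with
\[
0<\frac1{8\nu_3(\lambda'-\eta')}<\theta<\frac13 .
\]
Write $X=\nu_3\Lambda^2/2$ and $U=We^{-|x_3-w|}$, so that $\cE(U)\le E$.
Maximizing over $r$ shows that
$e^{-\lambda'r^2+\Lambda(|r|/2+3)}\le Ce^{\theta X}e^{-\eta'r^2}$. By
Lemma~\ref{continue} with $k=3$, the integral in (b) is thus at most
\[
Ce^{\theta X}\Big(\int_{V_3}e^{-\eta'r^2}U|D|\,dx+e^{-X}E\Big).
\]
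The part of this integral over $V$ is at most
$C\sqrt{E\Reg}\le C(e^{-X}E+e^X\Reg)$. On $V_3\setminus V$ we have
$U\le Ce^{|r|/2}\sum_{k\ge4}U_k$, where $U_k=Ue^{-|x_k-w|}$. Each $U_k$ is
tame, and $U_k\le e^{-\dist(I_3,I_k)}\le e^{-L}$. By (a), with an exponent
between $\eta$ and $\eta'$, this part is at most
$Ce^{-X}E+Ce^{pX-L}\Reg$. Finally, choose $X$ so that $e^{-(1-\theta)X}$ is a
small constant times $\eps$. This gives (b) with
$\beta=(1+\theta)/(1-\theta)<2$. $\square$

\subsection{Moving two means}

Our next goal is to show that a fixed fraction of $E$ comes from configurations
in which $\mu_1$ and $\mu_2$ are close to any prescribed third mean. For
$k\ge3$ and $\rho>0$, let
\begin{align*}
T_k(\rho)&=\int\delta^2\,\one\{|\delta|\le\rho,\ |\mu_k-m|\le\rho\}\,
W(\mu')\,d\pi,\\
S_k&=\int\min(\delta^2,1)\,e^{-\kappa\delta^2}
e^{-(|\mu_k-m|-|\delta|)_+^2/10}\,W(\mu')\,d\pi .
\end{align*}
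We first show that widely spaced triples carry little of $S_k$.

\begin{lem}\label{tight}
For every $\eps>0$ there is a $\rho$, independent of $B$, the box and $\pi$,
such that $S_k\le T_k(\rho)+\eps E+C\Reg$.
\end{lem}

\Proof We use only that $W\le1$ and that $\log W$ is $1$-Lipschitz. Let
$\mathsf e(\mu)$ be the integrand of $E$, let $d=|\mu_k-m|$, and let $o(1)$
refer to $\rho\to\infty$. We must bound the part of $S_k$ where
$\max(|\delta|,d)>\rho$. There are three cases.

\emph{Case 1: $d\ge1.1|\delta|$.} Then $d>\rho$, and
$e^{-(d-|\delta|)^2/10}=o(1)e^{-d}$. Since $s(m,\mu')\le d$, this case
contributes $o(1)E$.

\emph{Case 2: $d<1.1|\delta|$, and some $\mu_j$ with $j\ge3$ is at distance
between $1$ and $0.6|\delta|$ from $\mu_1$ or $\mu_2$.} Say it is from $\mu_2$,
and exchange the labels $1$ and $j$. At the relabeled point, $\mathsf e$ is at
least $e^{-0.36\kappa\delta^2-C|\delta|}W(\mu')$. Since $|\delta|>\rho/1.1$ and
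$\pi$ is symmetric, this case also contributes $o(1)E$.

\emph{Case 3: neither of these.} Then $|\delta|>\rho/1.1$, and $\mu_k$ is
within $1$ of $\mu_1$ or $\mu_2$. By relabeling and by reflecting the line, it
suffices to treat $\delta>0$ and $|\mu_k-\mu_2|<1$. No mean lies in
$[\mu_1+1,\mu_2-1]$. Consider the set
\[
A=\{(x,y):\ x\in V,\ r\ge\rho/2,\ |x_k-x_2-r/(4n)|\le10,\ w<y<w+1\}.
\]
On $A$, the rule $C^{dist}$ predicts 2. Hence, by Eq.~\ref{diff},
\begin{equation}\label{Z}
\Reg\ge\int_AW(F_1-F_2)=\int_{\delta>0}(Z_+-Z_-)\,d\pi,\qquad
Z_\pm(\mu)=\int_AW(1-e^{-nr\delta})(p_1-p_2)_\pm .
\end{equation}

Let $\mu$ be as in Case 3. For large $\rho$, the set $A$ contains all points
with
\[
x_1\in\mu_1+[4,5],\quad\Big|x_2-\mu_2+\frac\delta{4n+1}\Big|\le1,\quad
\|x'-\mu'\|_\infty\le1,\quad w<y<w+1 .
\]
At these points $p_2\le p_1/2$ and $p_1\ge e^{-\kappa_1\delta^2-C\delta}$,
because $(n/2+2n^2)/(4n+1)^2=\kappa_1$. As $\kappa>\kappa_1$, we get
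$Z_+(\mu)\ge e^{-\kappa\delta^2}W(\mu')$. By Eq.~\ref{Z}, it remains to show
that $\int_{\delta>0}Z_-\,d\pi=o(1)E$.

So let $\mu$ be any point with $\delta>0$. Since $p_1=p_2e^{-\delta(y-m)}$, the
integrand of $Z_-$ is at most
\[
C\min(\delta^2,1)(1+r)(1+|y-m|)\,W(x')\,p_2 .
\]
The density $p_2$ contains the factor $e^{-Q}$, where
\[
2Q=n(x_1-\mu_1)^2+(y-\mu_2)^2+n(x_2-\mu_2)^2+n(x_k-\mu_k)^2 .
\]
On $A$ we have $y=x_1+r/2$, $x_2=x_1+r$ and $x_k=x_2+r/(4n)$, up to bounded
errors. Without these errors, $Q$ is a quadratic form in
$\xi=(r,\mu_1-x_1,\mu_2-x_1,\mu_k-x_1)$. We use that $1/\kappa_1=8+2/n$, and
that
\[
\min_g\Big[\frac{(g-g_0)^2}{2\s@empty\varsigma}-\kappa_1g^2\Big]
=-\frac{g_0^2}{1/\kappa_1-2\varsigma}\qquad(0<2\varsigma<1/\kappa_1).
\]
\begin{itemize}
\item On the subspace $\mu_k=\mu_2$, the form $Q-\kappa_1\delta^2$ is strictly
convex in the means. Pooling the observations of $\mu_2$ and taking
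$\varsigma=\nu$, its minimum over the means is
\[
\Big(\frac18+\frac1{32n}-\frac1{32N}\Big)r^2
-\frac{(1-1/(4N))^2}{8-2/N}\,r^2=\frac{r^2}{32n}.
\]
\item On the whole space, the form $Q-\kappa_1(\mu_k-\mu_2)^2$ is strictly
convex in the means. With $\varsigma=1/n+1/(n+1)$, its minimum over them is
\[
\frac{nr^2}{8(n+1)}-\frac{\big(1/(4n)+1/(2n+2)\big)^2}{8-2/(n+1)}\,r^2
\ge\Big(\frac1{16}-\frac1{28}\Big)r^2 .
\]
\end{itemize}
Both forms are therefore positive definite. By our choice of $\eta$, they
remain so with $\kappa$ in place of $\kappa_1$.

If $|\mu_k-\mu_2|<1$, divide the integrand of $Z_-$ by $\mathsf e(\mu)$ and use
the first form. Otherwise, divide it by the value of $\mathsf e$ at the point
with labels $1$ and $k$ exchanged, and use the second. Integrate out the $x_j$
with $j\ge3$, $j\ne k$. The bounded errors, the polynomial factors, $e^s$ and
the ratio of values of $W$ cost at most $Ce^{C|\xi|}$. So in both cases the
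quotient is at most $Ce^{-c|\xi|^2}$. Given $(x_1,r)$, the variables $y$ and
$x_k$ range over intervals of bounded length. The remaining integral over
$x_1\in\R$ and $r\ge\rho/2$ is $o(1)$, uniformly in $\mu$. $\square$

\begin{lem}\label{transport}
There is a $\rho$, independent of $B$, such that for every box of scale $L$,
\[
E\le C\,T_3(\rho)+C_BL\,\Reg .
\]
\end{lem}

\Proof For $r>0$, define
\[
\Psi(x)=\int_{\delta>0}(1-e^{-nr\delta})\,\phi_{2/n}(r-\delta)\,
\phi_{N/(2n)}(\delta/2)\Big(\int_{-t\delta}^{t\delta}\phi_{1/N}(w-m+u)\,du\Big)
\phi_{1/n}(x'-\mu')\,d\pi .
\]
Then $\Psi\ge0$ and $\partial_w\Psi=-D$. Put $w_k^\pm=x_k\pm(r/2+2)$. We have
\begin{equation}\label{ends}
\int_{r>0}e^{-\eta r^2}W(x')\,\Psi(r,w_k^\pm,x')\,dr\,dx'\le CS_k .
\end{equation}
Indeed, by Eq.~\ref{square} the integrand is $e^{-\kappa\delta^2}$ times
Gaussian factors, among them those in $\xi_1=r-q\delta$, $\xi_2=x_k-\mu_k$ and
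$\xi_3=w_k^\pm-m+u$. These variables satisfy
\[
|\mu_k-m|-\delta\le2+|\xi_1|/2+|\xi_2|+|\xi_3| .
\]
The square roots of the three factors thus supply the decay in the definition
of $S_k$. The rest integrates to at most $C\min(\delta^2,1)W(\mu')$, with one
factor $\min(\delta,1)$ coming from $1-e^{-nr\delta}$ and one from the integral
in $u$.

\emph{Step 1: moving to the nearest point.} Given $x\in V$ with $r>0$, move $w$
toward the nearest $x_k$, $k\ge3$, until it reaches one of $w_k^\pm$. The path
stays in $V$, and $s$ decreases along it at unit speed. Bound $\Psi(x)$ by its
value at the endpoint plus the integral of $|D|$ along the path. Integration in
$w$ gives
\[
\int_Ve^{-s/\ell}\Psi\,dw\le\ell\sum_{k,\pm}\Psi(r,w_k^\pm,x')
+\ell\int_Ve^{-s/\ell}|D|\,dw .
\]
Now integrate against $e^{-\eta r^2}W(x')$ over $r>0$ and $x'$. If
$s(m,\mu')\ge\delta+5$, then $V$ contains all points with
$r-q\delta\in[1,2]$, $|w-m|\le1$ and $\|x'-\mu'\|_\infty\le1$. So the left side
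is at least $c$ times the part of $E_\ell$ where $s\ge|\delta|+5$. The other
part of $E_\ell$ is at most $C\sum_kS_k$. By Eqs.~\ref{ends} and~\ref{mass} and
Lemma~\ref{visible},
\[
E_\ell\le C\ell\sum_kS_k+C\ell\sqrt{E_\ell\Reg},\qquad\text{and hence}\qquad
E_\ell\le C\ell\sum_kS_k+C\ell^2\Reg .
\]
Apply Lemma~\ref{tight} with a small $\eps$, and note that
$T_k(\rho)\le C_\rho E$. For some fixed $\rho_0$ we obtain
\begin{equation}\label{step1}
E\le C\sum_kT_k(\rho_0)+C\Reg,\qquad E_\ell\le C\ell E+C\ell^2\Reg .
\end{equation}

\emph{Step 2: moving to $x_3$.} Bound $\Psi(r,w_k^+,x')$ by $\Psi(r,w_3^+,x')$
plus the integral of $|D|$ between $w_3^+$ and $w_k^+$. Integrate against
$W(x')$ over $r\in[1,2]$ and $x'$. The left side is at least $cT_k(\rho_0)$,
and the first term on the right is at most $CS_3$.

For the term with $D$, take $\ell=(2K+1)BL$. Between $w_3^+$ and $w_k^+$ we
have $s\le\ell+3+\dist(x_3,I_3)+\dist(x_k,I_k)$, and so
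$W^2\le CWe^{-s/\ell}$. By Lemma~\ref{visible} and Eq.~\ref{step1}, the part in
$V$ is at most
\[
C\sqrt{E_\ell\Reg}\le\eps E+C_\eps\ell\,\Reg .
\]
Outside $V$ we have $s\le3$, so Lemma~\ref{holder}(a) with $U=We^{-s}$ bounds
that part by $\eps E+C_\eps\Reg$. Summing over $k$ and taking $\eps$ small, we
deduce from Eq.~\ref{step1} that $E\le CS_3+C_BL\Reg$. A second application of
Lemma~\ref{tight} finishes the proof. $\square$

\subsection{Moving three means}

The next lemma produces a positive measure of the mass near $(a,a,a)$ whose
derivative in $a$ is controlled by $D$. Write $x''=(x_4,\dots,x_K)$, and define
$\mu''$ likewise.

We use one consequence of Baker's theorem on linear forms in logarithms
\cite[Theorem 3.1]{Ba}. If $\xi$ is an algebraic number of modulus one that is
not a root of unity, there are $c>0$ and an integer $p$ such that
\begin{equation}\label{baker}
|\xi^j-1|\ge c|j|^{-p}\qquad\text{for all integers }j\ne0 .
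\end{equation}

\begin{lem}\label{three}
For each $\lambda'<\lambda$ there is a function $G(a,x'')\ge0$, depending on
$\pi$, bounded and smooth, such that
\begin{equation}\label{Gder}
|\partial_aG(a,x'')|\le
C\int e^{-\lambda'r^2-c(w-a)^2-c(x_3-a)^2}|D(x)|\,dr\,dw\,dx_3,
\end{equation}
and such that for every box and every $\rho$,
\begin{equation}\label{Gmass}
c_\rho T_3(\rho)\le\int G(a,x'')\,W(a,x'')\,da\,dx''\le CE .
\end{equation}
\end{lem}

\Proof Fix $x''$, and let $\pi_3$ be the marginal of
$\phi_{1/n}(x''-\mu'')\,d\pi$ on the first three coordinates. It is symmetric.
Within this proof, $\mu$ denotes those three coordinates. Give $\R^3$ the norm
\[
\|z\|^2=(n+1)z_1^2+nz_2^2+nz_3^2 .
\]
Decompose $z=\bar z\one+\zeta$ and $\mu=\bar\mu\one+\zeta_\mu$ orthogonally for
this norm, where $\one=(1,1,1)$. Set
\[
H(z)=\int e^{-\|z-\mu\|^2/2}\,d\pi_3 .
\]

\emph{Step 1: $D$ measures how far $H$ is from being invariant under a
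rotation.} Change variables linearly to
$z=\big(w-\frac{nr}{2(n+1)},\,w+\frac r2,\,x_3\big)$. Pooling $x_1$ with $y=w$
shows that $F_1(x,w)$ is a constant times $e^{-nr^2/(8(n+1))}H(z)$. By
symmetry, $F_2(x,w)$ is obtained by replacing $r$ with $-r$. This replacement
is the orthogonal reflection with normal $(-n/(n+1),1,0)$. The component of $z$
along this normal also gives
\begin{equation}\label{zeta}
\|\zeta\|^2\ge\frac{nN}{4(n+1)}\,r^2 .
\end{equation}
On the other hand, $H$ is invariant under the reflection that exchanges $z_2$
and $z_3$, whose normal is $(0,1,-1)$. The product of the two reflections is a
rotation $O$ about the axis $\R\one$, and
\begin{equation}\label{rot}
D(x)=\mathrm{const}\cdot e^{-nr^2/(8(n+1))}\big(H(Oz)-H(z)\big).
\end{equation}
The squared cosine between the normals is $(n+1)/(2N)$, so the angle $\alpha$
of $O$ satisfies $\cos\alpha=-n/N$. Thus $2\cos\alpha$ is rational but not an
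integer. It follows that $e^{i\alpha}$ is algebraic and not a root of unity.

\emph{Step 2: an identity that holds for every symmetric prior.} Let
$u(z)=z_1-(z_2+z_3)/2=\langle e,z\rangle$. The vector $e$ is orthogonal to
$\one$, and
\[
(\partial_e+u(z))\,e^{-\|z-\mu\|^2/2}=u(\mu)\,e^{-\|z-\mu\|^2/2}.
\]
For $\tau>1/n$, define
\[
f(z)=\phi_{\tau-1/(n+1)}(z_1)\,\phi_{\tau-1/n}(z_2)\,\phi_{\tau-1/n}(z_3),
\qquad\psi=(u-\partial_e)f .
\]
Integration by parts and the symmetry of $\pi_3$ give, for every $a$,
\begin{equation}\label{null}
\int\psi(z-a\one)H(z)\,dz
=\mathrm{const}\cdot\int u(\mu)\,\phi_\tau(\mu-a\one)\,d\pi_3=0 .
\end{equation}

Under the density $f$, the difference $z_2-z_3$ is independent of
$(\bar z,u)$, and $\operatorname{Cov}(\bar z,u)=\tau/(3n+1)>0$. Therefore
\[
f(z)=f_0(\zeta)\,\phi_{v_0}(\bar z-bu(z))
\]
with $b,v_0>0$ and $f_0$ a centered Gaussian function. We have
\[
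\|\zeta\|^2=\frac{2n(n+1)}{3n+1}\,u^2+\frac n2(z_2-z_3)^2 .
\]
As $\tau\downarrow1/n$, the variance of $u$ tends to $1/(n(n+1))$ and that of
$z_2-z_3$ tends to $0$. So for any $\lambda_0<(3n+1)/4$ we can fix $\tau$ with
$f_0\le Ce^{-\lambda_0\|\zeta\|^2}$. Because
\[
\frac{3n+1}4\cdot\frac{nN}{4(n+1)}-\frac n{8(n+1)}=\lambda,
\]
we can choose $0.9<\lambda_1<\lambda_0<(3n+1)/4$ so that this expression still
exceeds $\lambda'$ when $(3n+1)/4$ is replaced by $\lambda_1$.

\emph{Step 3: averaging over rotations gives the derivative of a positive
function.} Let $\psi^\circ$ be the average of $\psi$ over all rotations about
the axis, and let $\mathcal I(\xi)$ be the average of $e^{\xi\cos\vartheta}$
over $\vartheta$. Average $e^{-\|z-\mu\|^2/2}$ over rotations of $z$, and then
apply $\partial_e+u$. The result is $u(z)\Gamma(z,\mu)$, where
\[
\Gamma=\|\zeta_\mu\|^2\,\frac{\mathcal I'(\xi)}\xi\,
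\exp\Big(-\frac{(3n+1)(\bar z-\bar\mu)^2+\|\zeta\|^2+\|\zeta_\mu\|^2}2\Big),
\qquad\xi=\|\zeta\|\,\|\zeta_\mu\| .
\]
Here $1/2\le\mathcal I'(\xi)/\xi\le e^\xi$. Both $\Gamma$ and $f_0$ are even in
$\zeta$, so
\[
\int\psi^\circ(z-a\one)H\,dz=\iint f_0\,\Gamma\,\frac u2
\big[\phi_{v_0}(\bar z-a-bu)-\phi_{v_0}(\bar z-a+bu)\big]\,dz\,d\pi_3
=\partial_aG,
\]
where we define
\[
G(a,x'')=\int\gamma(a,\mu)\,d\pi_3,\qquad
\gamma(a,\mu)=\int f_0\,\Gamma\,\frac u2
\Big(\int_{-bu}^{bu}\phi_{v_0}(\bar z-a+h)\,dh\Big)dz\ \ge0 .
\]

When $\mu-a\one$ stays in a bounded set, $\gamma$ is at least a constant times
$\|\zeta_\mu\|^2\ge\delta^2/2$. This proves the lower bound in
Eq.~\ref{Gmass}. For the upper bound, since $\lambda_0/(1+2\lambda_0)>0.32$,
\begin{align*}
\int\gamma(a,\mu)\,e^{|a-\bar\mu|}\,da
&\le C\|\zeta_\mu\|^2\int
e^{-\lambda_0\|\zeta\|^2-(\|\zeta\|-\|\zeta_\mu\|)^2/2+C\|\zeta\|}\,d\zeta\\
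&\le C\|\zeta_\mu\|^2e^{-0.3\|\zeta_\mu\|^2}\le C\Delta^2e^{-0.15\Delta^2},
\end{align*}
where $\Delta$ is the diameter of $\{\mu_1,\mu_2,\mu_3\}$. By symmetry we may
relabel these three means so that $\Delta=|\delta|$, at the cost of a factor
$e^{C\Delta}$ in $W$. Since $s\le\Delta$ and $\kappa<1/8<0.15$, the upper bound
follows.

\emph{Step 4: from one rotation to all rotations.} Expand
$\psi=\sum_j\psi_j(\bar z,\|\zeta\|)e^{ij\vartheta}$ in the angle $\vartheta$
of $\zeta$, and put
\[
g=\sum_{j\ne0}\frac{\psi_j\,e^{ij\vartheta}}{1-e^{-ij\alpha}},
\qquad\text{so that}\qquad g\circ O^{-1}-g=\psi^\circ-\psi .
\]
By Eq.~\ref{baker} the series converges, and
$|g|\le C\sup_\vartheta|\partial_\vartheta^{p+2}\psi|$. This derivative is a
polynomial times $f$. Moreover, $f$ is bounded both by
$Ce^{-\lambda_0\|\zeta\|^2}$ and by $Ce^{-c\|z\|^2}$. Taking a weighted
geometric mean of these bounds, we get
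\[
|g(z)|\le Ce^{-\lambda_1\|\zeta\|^2-c\|z\|^2}.
\]
By Step 3 and Eq.~\ref{null},
\[
\partial_aG=\int g(z-a\one)\big(H(Oz)-H(z)\big)\,dz .
\]
Eq.~\ref{Gder} now follows from Eqs.~\ref{zeta} and~\ref{rot} and the choice of
$\lambda_1$. $\square$

\subsection{Better than the nearest neighbor}

\noindent\textbf{Proof of Theorem~\ref{main}(ii)}. Take $\lambda'$ and
$\beta<2$ from Lemma~\ref{holder}(b), and $G$ from Lemma~\ref{three}. For a box
$I$ of scale $L$, define the averages
\[
\bar E(I)=\frac E{\int W},\qquad\bar G(I)=\frac{\int GW}{\int W}.
\]
Since $K\ge5$, we have $\int W=\prod_k(|I_k|+2)\ge L^3$. Lemma~\ref{transport}
and Eq.~\ref{Gmass} give
\begin{equation}\label{compare}
\bar G(I)\le C\bar E(I),\qquad\bar E(I)\le C\bar G(I)+C_BL^{-2}\Reg .
\end{equation}

\emph{Step 1: changing one interval.} Let $I$ and $I'$ be boxes of scale $L$
that differ in one interval, which is larger by inclusion in $I'$. Permuting
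the intervals does not change $\bar E$, so suppose that $I_3\subset I_3'$. The
probability densities proportional to $e^{-\dist(a,I_3)}$ and
$e^{-\dist(a,I_3')}$ have cdfs that differ by at most $e^{-\dist(a,I_3')}$.
Integrate by parts in $a$ and use Eq.~\ref{Gder}. With $W'$ the weight of $I'$,
we get
\[
|\bar G(I)-\bar G(I')|\le\frac C{\prod_{k\ge4}(|I_k|+2)}
\int e^{-\lambda'r^2-|x_3-w|}\,W'|D|\,dx .
\]
The denominator is at least $L^2$ because $K\ge5$; this is the decisive use of
the hypothesis. Lemma~\ref{holder}(b), applied with $\eps/(|I_3'|+2)$ in place
of $\eps$, gives
\[
|\bar G(I)-\bar G(I')|\le C\eps\,\bar E(I')+C_{B,\eps}L^{\beta-2}\Reg .
\]
Fix $\eps$ small and combine this with Eq.~\ref{compare}. We obtain both
\begin{equation}\label{onestep}
\bar E(I)\le C\bar E(I')+C_BL^{\beta-2}\Reg\quad\text{and}\quad
\bar E(I')\le C\bar E(I)+C_BL^{\beta-2}\Reg,
\end{equation}
where $C$ does not depend on $B$.

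\emph{Step 2: going to infinity.} Let $I^j$ be the box with intervals
$I^j_k=[2kB^j,(2k+1)B^j]$. To go from $I^j$ to $I^{j+1}$, take
$k=K,K-1,\dots,3$ in turn. Enlarge the $k$th interval to
$[2kB^j,(2k+1)B^{j+1}]$, and then shrink it to $I_k^{j+1}$. All the boxes
encountered have scale $B^j$. So $2(K-2)$ applications of Eq.~\ref{onestep}
give
\[
\bar E(I^j)\le C_1\bar E(I^{j+1})+C_BB^{-(2-\beta)j}\Reg,
\]
with $C_1$ independent of $B$. Now choose $B$ so that $B^{2-\beta}\ge2C_1$.
Since $\bar E(I^j)\le\pi(\R^K)B^{-3j}$, we have $C_1^j\bar E(I^j)\to0$.
Iterating the inequality therefore yields $\bar E(I^0)\le C\Reg$.

For the box $I^0$ we have $W(\mu')e^{-s(m,\mu')}\ge ce^{-2\|\mu\|_1}$. Let
$h(\mu)$ be the right side of the inequality in Theorem~\ref{main}(ii), with a
small enough constant $c$. Using $\kappa<1/8$ and the symmetry of $\pi$, we
have proved that
\begin{equation}\label{hardy}
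\Reg(\pi)\ge K\int h\,d\pi .
\end{equation}
Symmetrizing a measure does not increase $\Reg$ and does not change
$\int h\,d\pi$. So Eq.~\ref{hardy} holds for every finitely supported $\pi$.

\emph{Step 3: one rule for all $\mu$.} This last argument is standard (compare
\cite{S55}). The randomized rules form a convex, weak-$*$ compact subset of
$L^\infty(\R^{K+1})^K$, on which each $\Acc(\cdot,\mu)$ is affine and
continuous. Given any finite set of values of $\mu$, Eqs.~\ref{regret}
and~\ref{hardy} and the minimax theorem provide a rule $C$ with
\[
\Acc(C,\mu)\ge\Acc(C^{dist},\mu)+h(\mu)
\]
on that set. By compactness, some rule $C^*$ satisfies this inequality for all
$\mu\in\R^K$. $\square$

\begin{rem}
The proof has little room to spare when $K=5$ and $n=1$. There the exponent
$\beta$ can be taken just above $29/15$, and it has to be below $2$.
\end{rem}

\section{More general cases}

The statements in this section are questions, not results. In the plane, the
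courier of Remark~\ref{picture} is still recurrent, but the parcels have
$2(K-2)$ coordinates. This suggests that the threshold drops by one.

\begin{conj}
For $K$ equally likely Gaussian classes in $\R^2$ with identity covariance and
equal sample sizes, the nearest-mean rule is admissible if and only if $K\le3$.
\end{conj}

\begin{rem}
Two questions remain on the line.
\begin{itemize}
\item Our rule $C^*$ depends on the common variance. When that variance is
unknown and $K\ge5$, can one rule dominate $C^{dist}$ for all of its values?
\item Is there a dominating rule with a simple formula, and how much accuracy
can it gain when $K$ is large?
\end{itemize}
\end{rem}

\begin{thebibliography}{99}
\bibitem{Ba} A. Baker. \emph{Transcendental Number Theory}. Cambridge
University Press, 1975.
\bibitem{B} K. Bleakley. Extreme change-point detection. arXiv:2403.19237,
2024.
\bibitem{BR} K. Bleakley and A. Ramdas. Extreme classification: beating chance
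with one training example from each class. arXiv:2609.20897, 2026.
\bibitem{Bl} C. R. Blyth. On minimax statistical decision procedures and their
admissibility. \emph{Ann. Math. Statist.}, 22:22--42, 1951.
\bibitem{Br} L. D. Brown. Admissible estimators, recurrent diffusions, and
insoluble boundary value problems. \emph{Ann. Math. Statist.}, 42:855--903,
1971.
\bibitem{DG} S. Das Gupta. Optimum classification rules for classification into
two multivariate normal populations. \emph{Ann. Math. Statist.},
36:1174--1184, 1965.
\bibitem{Ea} M. L. Eaton. A statistical diptych: admissible
inferences---recurrence of symmetric Markov chains. \emph{Ann. Statist.},
20:1147--1179, 1992.
\bibitem{El} B. E. Ellison. A classification problem in which information about
alternative distributions is based on samples. \emph{Ann. Math. Statist.},
33:213--223, 1962.
\bibitem{PS} S. Portnoy and C. Stein. Inadmissibility of the best invariant
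test in three or more dimensions. \emph{Ann. Math. Statist.}, 42:799--801,
1971.
\bibitem{S55} C. Stein. A necessary and sufficient condition for admissibility.
\emph{Ann. Math. Statist.}, 26:518--522, 1955.
\bibitem{S56} C. Stein. Inadmissibility of the usual estimator for the mean of
a multivariate normal distribution. In \emph{Proc. Third Berkeley Symp. Math.
Statist. Probab.}, volume 1, pages 197--206, 1956.
\end{thebibliography}

\end{document}
```

Correction: in the displayed minimum in the proof of Lemma IV.4, the denominator `2\s@empty\varsigma` should read `2\varsigma`.
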